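# Optimal Scaling of Robust Consensus for Linear Multi-agent Systems with Directed Graphs, External Disturbances and Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the robustness of consensus must deteriorate as a directed network grows. Identical stabilizable linear agents are subject to bounded matched disturbances, and each measures only its local consensus error, up to bounded noise. The graph is fixed, contains a directed spanning tree, and has weighted in-degrees at most one. Its size is measured by a condition number $H$ of the Laplacian, which for a directed path is the length. The cost of a protocol is the ultimate bound on the local consensus errors and control inputs.

On the worst graph, the least cost over all deterministic causal protocols is $\Theta(\log H)$ for neutrally stable agents, $H^{(m-1)/(m+1)+o(1)}$ for polynomially unstable agents whose largest imaginary-axis Jordan block has size $m$, and $H^{1+o(1)}$ for exponentially unstable agents. The first and last rates are attained by fully distributed protocols built from a staircase function. Both use a bound on the noise, and the first also uses a disturbance bound and a common clock. The protocol for the middle rate uses a bound on $H$. For integrators no clock is needed, and the trade-off between error and input is determined up to constant factors in $\log H$.

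## I. Introduction

Cooperative control aims to coordinate many agents that can sense only their neighbors, and consensus is its basic problem [1], [2]. The motivating networks are large. Two things are therefore wanted of a protocol: its design should not require knowledge of the network, and its performance should survive the growth of the network.

The first requirement is well understood for general linear agents. Adaptive coupling gains remove the need to know Laplacian eigenvalues, on undirected graphs [3] and on directed graphs [4]. Li and Duan [5] made the directed protocol robust to bounded matched disturbances and gave a residual set for the consensus error. Unmatched disturbances were treated in [6]. These residual sets depend on the graph. The protocols of [7], [8] reach a prescribed error level on every graph, but they assume noiseless measurements and do not bound the gains or inputs uniformly in the graph.

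The second requirement has been studied mainly on strings and lattices. Limitations of linear feedback appear in [9]–[11]. Farnam and Sarlette [12] proved that errors must grow along a chain of double integrators under identical nonlinear controllers with a fixed sampling period.

The closest positive results come from gradient clock synchronization. Drifting clocks are disturbed integrators, and on an undirected graph the optimal offset between neighbors is logarithmic in the diameter [13], [14]. A layered directed variant is given in [15], and recent refinements in [16]. These algorithms compare the offsets to individual neighbors, and their analysis uses an underlying undirected graph. They do not cover general directed graphs, a single aggregated measurement per agent, or general linear dynamics.

In this paper we ask how small the residual set of [5] can be made, by any protocol, once measurement noise is present and the control input is counted. We consider fixed directed graphs with a spanning tree and weighted in-degrees at most one, with or without a leader. Among graphs whose condition number, defined in (2), is at most $H$, the worst-case optimal cost is as follows.

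| Agent matrix $A$ | Lower bound | Upper bound | The protocol uses, besides $(A,B)$ |
|---|---|---|---|
| Hurwitz | – | $O(1)$ | nothing |
| Neutrally stable | $c\log H$ | $C\log H$ | noise and disturbance bounds, common clock |
| Polynomially unstable, block size $m$ | $cH^{\frac{m-1}{m+1}}$ | $H^{\frac{m-1}{m+1}+o(1)}$ | a bound on $H$ |
| Exponentially unstable | $cH/\log H$ | $CH\log^4H$ | noise bound |

The lower bounds hold on the directed path. They allow nonlinear, adaptive and time-varying controllers that differ between agents and know the graph.

The main tool for the upper bounds is a Lyapunov function that turns a gap in Jensen's inequality for the feedback nonlinearity into an error bound on every such graph. It also sheds light on the nonlinear factor that [4], [5] introduced to handle asymmetric Laplacians. For integrators with frozen coupling gains, this factor lowers the worst-case error from at least order $\sqrt H$ to $O(\log^2H)$.

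Section II collects preliminaries. Section III formulates the problem and solves it for integrators, and Section IV treats general linear agents. Section V gives examples, and Section VI concludes.

## II. Mathematical Preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Inequalities, minima of two vectors, addition of a scalar, and scalar functions act on vectors entrywise. For $z\in\mathbf R^N$, let $\operatorname{osc}z=\max z-\min z$. The positive constants $c,C$ may change from line to line and may depend on the agent model and the signal bounds, but never on the graph. We write $X\asymp Y$ if $cY\le X\le CY$.

A directed graph $\mathcal G$ on $N\ge2$ vertices has weights $a_{ij}\ge0$, with $a_{ii}=0$. Vertex $j$ is a neighbor of $i$ if $a_{ij}>0$. The Laplacian is given by $(\mathcal Lz)_i=\sum_ja_{ij}(z_i-z_j)$, and we put $\Delta=-\mathcal L$.

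*Assumption 1:* $\mathcal G$ contains a directed spanning tree, and $\sum_ja_{ij}\le1$ for all $i$.

Each agent can meet the second condition by scaling its own weights. The matrix $P=I+\Delta$ is then stochastic, and every vector $e\ge0$ satisfies
$$-e_i\le(\Delta e)_i\le\max e-e_i.\tag{1}$$
The kernel of $\mathcal L$ consists of the constant vectors [2]. Hence there is a least number $H(\mathcal G)$ such that
$$\operatorname{osc}z\le H(\mathcal G)\,\|\mathcal Lz\|\quad\text{for all }z\in\mathbf R^N,\tag{2}$$
and $H(\mathcal G)\ge1$.

The directed path $\mathcal P_\ell$ has vertices $0,\dots,\ell$ and weights $a_{i,i-1}=1$. It satisfies $H(\mathcal P_\ell)=\ell$. In general $H(\mathcal G)\le2\|\mathcal L_1^{-1}\|$, where $\mathcal L_1$ is obtained by deleting the row and column of a root. The number $\|\mathcal L_1^{-1}\|$ is the largest mean time that the Markov chain $P$ needs to reach this root. For example, $H(\mathcal G)\le2N^3$ for a connected undirected graph with $a_{ij}=1/\deg i$ on its edges.

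**Lemma 1.** Let $z\in\mathbf R^N$ and $\theta>0$. Among the vectors $g\ge z$ with $\Delta g\le\theta$ there is a least one, $R_\theta z$. It is nonincreasing in $\theta$ and at most $\max z$. Moreover, $(\Delta R_\theta z)_i=\theta$ whenever $(R_\theta z)_i>z_i$.

*Proof.* The set of such $g$ is closed, contains the constant vector $\max z$, and is closed under entrywise minima. It therefore has a least element, and it grows with $\theta$. If $g_i>z_i$ and $(\Delta g)_i<\theta$, then lowering $g_i$ slightly preserves all constraints. ∎

**Lemma 2.** For $\phi\in\mathbf C$, the matrix $\Sigma=\phi(\phi I+\mathcal L)^{-1}$ exists and satisfies

1. $\|\Sigma\|\le|\phi|/\operatorname{Re}\phi$, if $\operatorname{Re}\phi>0$;
2. $\|\Sigma\|\le3$, if $|\phi|\ge4$ or $0<|\phi|\le1/(2H(\mathcal G))$.

*Proof.* Part 1 holds because $e^{-\mathcal Lt}$ is stochastic. The case $|\phi|\ge4$ follows from $\|\mathcal L\|\le2$.

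For small $\phi$, let $(\phi I+\mathcal L)z=\phi b$, and let $\pi$ be a probability vector with $\pi^T\mathcal L=0$. Then $\pi^Tz=\pi^Tb$. Applying (2) to real parts of rotations of $z$ gives $|z_i-z_j|\le H(\mathcal G)\|\mathcal Lz\|\le\frac12\|b-z\|$. Thus $\|z\|\le\|b\|+\frac12(\|b\|+\|z\|)$, which gives both invertibility and the bound. ∎

## III. Distributed Robust Protocols for Integrators with Directed Graphs

### A. Problem Formulation and Motivation

Consider $N$ agents
$$\dot x_i=Ax_i+B(u_i+\omega_i).\tag{3}$$
The consensus error of agent $i$ and its measurement are
$$\xi_i=\sum_ja_{ij}(x_i-x_j),\qquad \zeta_i=\xi_i+\eta_i.\tag{4}$$
An agent without neighbors is a leader, and has $\eta_i=0$ and $u_i=0$.

*Assumption 2:* $(A,B)$ is stabilizable and $B$ has full column rank. The signals $\omega_i,\eta_i$ are piecewise continuous, with $\|\omega_i(t)\|\le\delta$ and $\|\eta_i(t)\|\le\varepsilon$ for given $\delta,\varepsilon>0$.

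Both assumptions are in force throughout. A *protocol* is a family of deterministic causal maps $\zeta_i\mapsto u_i$ for which the network has a unique solution. We also require the loop of each agent, driven by its neighbors' trajectories, to have at most one solution on every interval $[0,T)$. The *cost* of a protocol on a graph is
$$J=\sup\ \limsup_{t\to\infty}\ \max_i\max\{\|\xi_i(t)\|,\|u_i(t)\|\},$$
where the supremum is over initial states and admissible signals. The input is included because error can be traded for control effort, as Theorem 2 shows. We wish to find
$$J^*(H)=\sup_{\mathcal G:\,H(\mathcal G)\le H}\ \inf_{\text{protocols}}J.$$

The protocol of [5], designed for $\eta_i=0$, is
$$u_i=-c_i(1+\xi_i^TQ\xi_i)^3B^TQ\xi_i,\qquad \dot c_i=-\varphi_i(c_i-1)+\xi_i^TQBB^TQ\xi_i,\tag{5}$$
where $Q>0$ solves
$$A^TQ+QA+I-QBB^TQ=0.\tag{6}$$
On $\mathcal P_\ell$, with the $\varphi_i$ fixed, the residual set in [5, Theorem 1] has radius at least of order $\ell^3$.

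Polynomial growth does occur for ordinary linear protocols. In the rest of this section the agents are scalar integrators, $A=0$ and $B=1$, unless stated otherwise. Let all followers on $\mathcal P_\ell$ use one stabilizing finite-dimensional linear time-invariant controller, independent of $\ell$. With $\omega_i=0$ we have $x_i=T(s)(x_{i-1}-\eta_i)$, where $T$ is real rational and $T(0)=1$. Hence $|T(\mathrm i\nu)|\ge1-C\nu^2$ for small $\nu$. Sinusoidal noises of frequency $\nu=\ell^{-1/2}$ with aligned phases give $u_\ell$ the amplitude
$$\varepsilon\nu\sum_{k=1}^\ell|T(\mathrm i\nu)|^k\ge c\sqrt\ell.\tag{7}$$

### B. A Lyapunov Function for Nonlinear Protocols

Let $f$ be odd, nondecreasing and locally Lipschitz, and put
$$F^\pm(s)=f(s\pm\varepsilon)\pm\delta.$$
Under $u_i=-f(\zeta_i)$, the vector $z=x$ satisfies, almost everywhere,
$$F^-(y)\le\dot z\le F^+(y),\qquad y=\Delta z.\tag{8}$$

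Choose levels $0=\theta_0<\theta_1<\dots<\theta_K$ and positive weights $\gamma_0=1,\gamma_1,\dots,\gamma_K$. Define
$$\Gamma_l=\sum_{k\le l}\gamma_k,\qquad \bar\theta_l=\frac1{\Gamma_l}\sum_{k\le l}\gamma_k\theta_k,\qquad \langle F^\pm\rangle_l=\frac1{\Gamma_l}\sum_{k\le l}\gamma_kF^\pm(\theta_k).$$

**Lemma 3.** Let $H\ge H(\mathcal G)$, $\sigma>0$ and $\gamma_K\ge H(1+\theta_K/\sigma)$. Suppose that either

(a) $F^-(\bar\theta_l)>\langle F^+\rangle_l$ for all $l=1,\dots,K$, or

(b) $F^+(\bar\theta_l)<\langle F^-\rangle_l$ for all $l=1,\dots,K$.

Then there is $c_0>0$ such that every locally absolutely continuous solution of (8) satisfies
$$\|y(t)\|\le\theta_K+\max\Big\{\sigma,\ \frac{\Gamma_K\operatorname{osc}z(0)-c_0t}{\gamma_K}\Big\}.\tag{9}$$
The same holds at $t=0,h,2h,\dots$ if $\dot z$ in (8) is replaced by $(z(t+h)-z(t))/h$, provided that $hf$ is 1-Lipschitz.

*Proof.* We first treat discrete time. A hat denotes the value at the next step, so that $\hat z=z+hw$ with $F^-(y)\le w\le F^+(y)$. Let $c_0$ be the smallest gap in the assumed inequalities. The Lipschitz condition gives
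$$hF^\pm(s')\le hF^\pm(s)+\max\{s'-s,0\}.\tag{10}$$

In each case we construct vectors $e^0,\dots,e^K\ge0$ such that, with $\Psi=\sum_k\gamma_ke^k$:

- (P1) $e^0\le\operatorname{osc}z$ at all times, and $e^k\le\operatorname{osc}z$ at time $0$ for every $k$.
- (P2) $y\le\theta_K+\max e^K$.
- (P3) If $\hat e^k_i>0$ for some $k\ge1$, then $\hat\Psi_i\le\max\Psi-hc_0$.

When checking (P3), we let $l$ be the largest such $k$.

*Case (a).* Let $g^0$ be the constant vector $\max z$, let $g^k=R_{\theta_k}z$ for $k\ge1$, and put $e^k=g^k-z$. Lemma 1 gives (P1). By (1),
$$y=\Delta g^k-\Delta e^k\le\theta_k+e^k,$$
which gives (P2). Together with (10), this yields $\hat z\le g^k+hF^+(\theta_k)$. By minimality, or directly when $k=0$,
$$\hat g^k\le g^k+hF^+(\theta_k).\tag{11}$$

For $0\le k\le l$ we have $(\Delta\hat g^k)_i=\theta_k$, by Lemma 1 when $k\geq1$. Equivalently, $\hat g^k_i=(P\hat g^k)_i-\theta_k$. Using (11) once directly and once inside $P$, we obtain
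$$\hat e^k_i\le e^k_i+hF^+(\theta_k)-hw_i,$$
$$\hat e^k_i\le(Pe^k)_i+y_i-\theta_k+hF^+(\theta_k)-hw_i.$$
Sum each family over $k\le l$ with weights $\gamma_k$ and keep the better bound:
$$\hat\Psi_i\le\max\Psi+\Gamma_l\big[\min\{0,y_i-\bar\theta_l\}+h\langle F^+\rangle_l-hw_i\big].$$
By (10), $hw_i\ge hF^-(\bar\theta_l)+\min\{0,y_i-\bar\theta_l\}$. Now (a) and $\Gamma_l\ge1$ give (P3).

*Case (b).* Let $g^0$ be the constant vector $\min z$. For $k\ge1$, start from $g^k(0)=g^0(0)$ and set
$$\hat g^k=\min\{\hat z,\ g^k+hF^-(\theta_k)\}.$$
Put $e^k=z-g^k$. Then (P1) holds, and $e^1\ge\dots\ge e^K\ge0$.

We show by induction on time that $\Delta g^k\le\theta_k$. This is clear for $k=0$ and at time $0$. For $k\ge1$, write $\hat g^k=g^k+hF^-(\theta_k)-v$ with $v\ge0$. By (1),
$$(\Delta\hat g^k)_j\le(\Delta g^k)_j+v_j\le y_j+e^k_j+v_j.$$
If $v_j=0$, the first inequality suffices. If $v_j>0$, then
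$$0<e^k_j+v_j=hF^-(\theta_k)-hw_j\le\max\{\theta_k-y_j,0\},$$
and the second inequality suffices.

Thus $y\le\theta_k+\Delta e^k$, which gives (P2). Let $\Psi^l=\sum_{k\le l}\gamma_ke^k$. Averaging over $k\le l$ and using (1), we get
$$y_i\le\bar\theta_l+(\max\Psi-\Psi^l_i)/\Gamma_l.\tag{12}$$

For $0\le k\le l$ we have $\hat e^k_i\le e^k_i+hw_i-hF^-(\theta_k)$. For $k\ge1$ this is an equality, because $\hat e_i^k>0$. For $k=0$ it holds because $y\ge-e^0$ and (10) imply $\hat z\ge\min z+hF^-(0)$. Summing, and then using (10) and (12), gives
$$\hat\Psi_i\le\Psi^l_i+h\Gamma_l\big(w_i-\langle F^-\rangle_l\big)\le\max\Psi+h\Gamma_l\big(F^+(\bar\theta_l)-\langle F^-\rangle_l\big).$$
This proves (P3).

*Conclusion in discrete time.* Since $f$ is odd, $-z$ satisfies the same hypotheses. Let $V$ be the larger of the values of $\max\Psi$ for $z$ and for $-z$. Then
$$V(0)\le\Gamma_K\operatorname{osc}z(0),\qquad\|y\|\le\theta_K+V/\gamma_K.$$
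Consider a sign and a vertex attaining $\hat V$. Either (P3) applies and $\hat V\le V-hc_0$, or only $\hat e^0$ contributes. In the latter case
$$\hat V\le\operatorname{osc}\hat z\le H(\theta_K+\hat V/\gamma_K),$$
so $\hat V\le\gamma_K\sigma$ by the choice of $\gamma_K$. This proves (9).

*Continuous time.* Increase $\delta$ by $c_0/4$, which leaves a gap $c_0/2$. Fix $t$, and make $f$ constant outside a sufficiently large symmetric interval, so that it is globally Lipschitz. By uniform continuity of $y$ on $[0,t]$, the samples of $z$ with step $h=t/j$ satisfy the discrete hypotheses for large $j$. Hence (9) holds with $c_0/2$. ∎

*Remark 1:* Conditions (a) and (b) are Jensen inequalities with a margin, and a linear $f$ satisfies neither. A hierarchy of levels with geometrically shrinking potentials is the central idea of gradient clock synchronization [14], [16], where the potentials are built from graph distances. Here they are built from least majorants in case (a), and from the leaky-bucket recursion of network calculus [17] in case (b). Neither construction needs symmetry.

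### C. Distributed Staircase Protocols

Let $\kappa\ge8\varepsilon$ and $0=f_0<f_1<f_2<\cdots$. The *staircase* with these data is the odd continuous function that equals $f_k$ for $|s-k\kappa|\le\kappa/2-\varepsilon$ and is affine between these intervals. For $k\ge0$ it satisfies
$$\begin{aligned}F^+(s)&\le f_k+\delta&&\text{if }s\le(k+\tfrac12)\kappa-2\varepsilon,\\ F^-(s)&\ge f_k-\delta&&\text{if }s\ge(k-\tfrac12)\kappa+2\varepsilon.\end{aligned}\tag{13}$$
Consider the static, fully distributed protocol
$$u_i=-f(\zeta_i),\qquad f_k=k\mu.\tag{14}$$

**Theorem 1.** Let the agents be integrators. Suppose that $\kappa\ge8\varepsilon$, $\mu\ge3\delta$, and $r=\max\{\kappa/(8\varepsilon),\mu/(3\delta)\}\ge4$. Under (14), on every graph satisfying Assumption 1 and from every initial state, after a finite time
$$|\xi_i|\le(2K+1)\kappa,\qquad|u_i|\le(2K+1)\mu,\qquad\text{where }K=\lceil\log_r(3H(\mathcal G))\rceil.$$

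*Proof.* In Lemma 3 take $\Gamma_l=r^l$ and $\sigma=\theta_K$. Then $\gamma_K\ge\frac34r^K\ge2H(\mathcal G)$. The weighted mean of the indices $0,\dots,l$ is $\bar k_l=l-\sum_{j=1}^lr^{-j}$, so
$$l-\tfrac13<\bar k_l\le l-1/r.$$

If $r=\mu/(3\delta)$, take $\theta_k=(k+\frac14)\kappa$ for $k\ge1$. Then $\bar\theta_l=\kappa\big(\bar k_l+\frac14(1-r^{-l})\big)\ge(l-\frac14)\kappa$. By (13),
$$\langle F^+\rangle_l\le\mu\bar k_l+\delta\le l\mu-2\delta<l\mu-\delta\le F^-(\bar\theta_l).$$
This is (a).

If $r=\kappa/(8\varepsilon)$, take $\theta_k=(k-\frac12)\kappa+2\varepsilon$ for $k\ge1$. Then $\bar\theta_l\le\theta_l-\kappa/(2r)=(l-\frac12)\kappa-2\varepsilon$. By (13),
$$F^+(\bar\theta_l)\le(l-1)\mu+\delta<\mu\bar k_l-\delta\le\langle F^-\rangle_l.$$
This is (b).

In both cases, eventually $|\xi_i|\le2\theta_K\le(2K+\frac12)\kappa$. Then $|u_i|\le f((2K+\frac12)\kappa+\varepsilon)=(2K+1)\mu$. ∎

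Lemma 3 also applies to (5) with $c_i$ frozen at one.

**Corollary 1.** For integrators, the protocol $u_i=-(1+\zeta_i^2)^3\zeta_i$ gives, after a finite time,
$$|\xi_i|\le C(1+\varepsilon+\delta)\log^2(4H(\mathcal G)),$$
where $C$ is an absolute constant.

*Proof.* Let $f(s)=(1+s^2)^3s$. Take $\Gamma_l=2^l$, $K=\lceil\log_2(4H(\mathcal G))\rceil$, $\sigma=\theta_K$ and $\theta_k=\vartheta k^2$, where $\vartheta$ is a large absolute multiple of $1+\varepsilon+\delta$.

Put $s=\bar\theta_l-\varepsilon\ge\max\{1,\varepsilon\}$ and $d=\theta_l-\bar\theta_l\ge\vartheta l/2$. Then $d^2\ge\vartheta s/4$. The function $f_+=\max\{f,0\}$ is convex. Jensen's inequality over the levels below $l$, followed by Taylor's formula, gives
$$\begin{aligned}\langle F^-\rangle_l+f(\varepsilon)+\delta&\ge\tfrac12\big(f_+(s+d)+f_+(s-d)\big)\\&\ge f(s)+\tfrac14f''(s)d^2\ge f(s)+2\vartheta s^6.\end{aligned}$$
Here we used that $f''$ is increasing on $[0,\infty)$ and $f''(s)\ge42s^5$. Since $F^+(\bar\theta_l)\le f(s)+C\varepsilon s^6+\delta$ and $f(\varepsilon)\le8\varepsilon s^6$, condition (b) holds. Lemma 3 gives $|\xi_i|\le2\vartheta K^2$ eventually. ∎

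*Remark 2:* This protocol uses neither $\varepsilon$ nor $\delta$. Without the factor $(1+\zeta_i^2)^3$ we have $\xi_i=-u_i-\eta_i$, and (7) gives an error of at least order $\sqrt\ell$ on $\mathcal P_\ell$. The corollary makes no claim about time-varying gains $c_i$.

### D. The Optimal Trade-off between Error and Input

The following construction applies to any agents (3) on $\mathcal P_\ell$, under any protocol. A *block* $(j,j+p]\times[t,t+s)$ consists of the agents $j+1,\dots,j+p$ and a time interval. It is *quiet* if $\omega_i$ and $\eta_i$ vanish on it.

Take a quiet block and a piecewise continuous $w$ with $\|w\|\le\delta$. Suppose that the solution of $\dot\chi=A\chi+Bw$, $\chi(t)=0$, satisfies $\|\chi\|\le p\varepsilon$ on $[t,t+s]$. Replace the signals in the block by
$$\omega_{j+i}=\frac ip\,w,\qquad\eta_{j+i}=-\frac1p\,\chi,\qquad i=1,\dots,p.\tag{15}$$
Adding $(i/p)\chi$ to $x_{j+i}$ leaves the measurements of these agents unchanged before time $t+s$. By uniqueness, this gives their new trajectories. Hence (15) shifts $x_{j+p}(t+s)$ by $\chi(t+s)$. It does not affect agents $0,\dots,j$ at any time, or any state up to time $t$.

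Let $z_i(t)$ be a real linear functional of $x_i(t)$, the same for all agents but possibly dependent on $t$. Let $S(p,s)$ be such that, in every quiet block with $p$ agents and duration $s$, (15) can shift $z_{j+p}(t+s)$ by either of $\pm S(p,s)$.

**Lemma 4.** Let $r\ge2$ be an integer, $\tau,g>0$, and $\ell\ge r^K$. Suppose that one of the inequalities
$$S(p,k\tau p)\ge\frac{2gpk}{r-1},\qquad S(kp,\tau p)\ge\frac{2gpk}{r-1}$$
holds for all integers $p\ge1$ and $1\le k<r$. Then there are admissible signals such that
$$\max_j|z_j(t+\tau)-z_{j+1}(t)|\ge Kg$$
at arbitrarily large times $t$.

*Proof.* For a block $(j,j+p]\times[t,t+\tau p)$, define
$$D=z_j(t+\tau p)-z_{j+p}(t).$$
Given signals on $[0,t_0)$, continue them by zero. Start from the quiet block with $j=0$, $p=r^K$ and $t=t_0$. Replacing $z$ by $-z$ if necessary, assume $D\ge0$.

Suppose the current block is quiet and $p=rp'$. For $k=0,\dots,r-1$, consider the sub-block
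$$(j+kp',\,j+(k+1)p']\times[t+(r-1-k)\tau p',\,t+(r-k)\tau p').$$
The corresponding numbers $D_k$ telescope to $D$. There are two ways to raise a chosen $D_k$ while its sub-block stays quiet.

- Apply (15) to the same agents during $[t,t+(r-1-k)\tau p')$. This lowers the second term of $D_k$ by $S(p',(r-1-k)\tau p')$. The first term belongs to an upstream agent and is unchanged.
- Apply (15) to the agents $(j,j+kp']$ during the time interval of the sub-block. This raises the first term by $S(kp',\tau p')$. The second term is evaluated at the start of that interval and is unchanged.

An empty block gives gain zero. By hypothesis, for one of the two methods the gains available for $k=0,\dots,r-1$ sum to at least $gp$. Hence some $D_k$ can be raised to at least $(D+gp)/r$. Make this one change and pass to that sub-block. The ratio $D/p$ has increased by at least $g$.

After $K$ rounds, $p=1$ and $D\ge Kg$. Repeat the construction from time $t_0+\tau r^K$, and so on. ∎

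Say that a protocol *achieves* $(a,b)$ if $\limsup|\xi_i|\le a\varepsilon$ and $\limsup|u_i|\le b\delta$ for all agents, initial states and admissible signals.

**Theorem 2.** Let the agents be integrators. Let $a,b\ge96$, $q=\min\{a,b\}$ and $R=\max\{a,b\}/q$.

1. One protocol of the form (14) achieves $(a,b)$ on every graph with $H(\mathcal G)\le\frac13(4R)^{\lfloor q/96\rfloor}$.
2. No protocol achieves $(a,b)$ on $\mathcal P_\ell$ if $\ell\ge(3R)^{5q}$.

Thus the supremum $H_{\max}$ of those $H$ for which $(a,b)$ is achievable on all graphs with $H(\mathcal G)\le H$ satisfies, with absolute constants,
$$\log H_{\max}\asymp\min\{a,b\}\,\log\frac{2\max\{a,b\}}{\min\{a,b\}}.$$

*Proof.* For part 1, apply Theorem 1 with $\kappa=32a\varepsilon/q$ and $\mu=32b\delta/q$. Then $r\ge4R$, so $K\le q/96$ and $2K+1\le q/32$.

For part 2, apply Lemma 4 with $z_i=x_i$, $S(p,s)=\min\{p\varepsilon,s\delta\}$, $r=\lceil R\rceil+1\le3R$ and $K=\lfloor4q\rfloor+3\le5q$.

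- If $a\le b$, its first inequality holds with $\tau=\varepsilon/((r-1)\delta)$ and $g=\varepsilon/2$.
- If $b\le a$, its second inequality holds with $\tau=(r-1)\varepsilon/\delta$ and $g=(r-1)\varepsilon/2$.

A protocol achieving $(a,b)$ would give $Kg\le\tau(b+1)\delta+a\varepsilon$. In both cases this implies $K\le4q+2$, a contradiction. ∎

*Remark 3:* Hiding drift behind measurement error at successively smaller scales goes back to [13], [14]. The new point in Lemma 4 is to compare two agents at different times. On a directed path, no reaction inside a block can change $D$. In the present units, the undirected algorithms of [14] allow the logarithm of the diameter to be of order $a\log b$. For $a=b$, Theorem 2 shows that one-way sensing is strictly more restrictive.

## IV. Distributed Robust Protocols for General Linear Agents with Directed Graphs

Suppose that $A$ has no eigenvalue with positive real part, and let $m\ge1$ be the size of its largest Jordan block on the imaginary axis. We call $A$ *neutrally stable* if $m=1$ and *polynomially unstable* if $m\ge2$. We call $A$ *exponentially unstable* if it has an eigenvalue with positive real part. The following is the main result.

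**Theorem 3.** Under Assumptions 1 and 2, as $H\to\infty$:

1. If $A$ is Hurwitz, then $J^*(H)\le C$.
2. If $A$ is neutrally stable, then $J^*(H)\asymp\log H$.
3. If $A$ is polynomially unstable, then $cH^{\rho}\le J^*(H)\le H^{\rho+o(1)}$, where $\rho=\frac{m-1}{m+1}$.
4. If $A$ is exponentially unstable, then $cH/\log H\le J^*(H)\le CH\log^4H$.

Part 1 follows by taking $u_i=0$. Subsection A proves the lower bounds, and Propositions 1–3 give the upper bounds. Throughout, $E$ is a fixed matrix such that $A_c=A+BE$ is Hurwitz.

### A. Lower Bounds

Fix a protocol with finite cost $J$ on $\mathcal P_\ell$, where $\ell=\lfloor H\rfloor$.

*Proof of the lower bound in part 2.* Choose $v\neq0$ with $v^*A=\lambda v^*$ and $\operatorname{Re}\lambda=0$, taking $v$ real if $\lambda=0$. Put $z_i=\operatorname{Re}(e^{-\lambda t}v^*x_i)$. Then
$$\dot z_i=b(t)^T(u_i+\omega_i),\qquad b(t)^T=\operatorname{Re}(e^{-\lambda t}v^*B).$$
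The function $b$ has a period $\tau>0$, and by stabilizability it is not identically zero.

In (15), take $w=\pm c_1b$ on a block of duration $\tau p$. Since $e^{At}$ is bounded for $t\ge0$, we have $\|\chi\|\le Cc_1\tau p$. The construction is therefore admissible for a small $c_1$ independent of $p$, and
$$S(p,\tau p)=c_1p\int_0^\tau b^Tb\,dt.$$
Lemma 4 with $r=2$ gives $c\lfloor\log_2\ell\rfloor\le C(J+\delta)$. ∎

*Proof of the lower bounds in parts 3 and 4.* Let $J_1=J+1$ and fix an initial state. There are a time $t_0$ and signals on $[0,t_0)$ such that every admissible continuation keeps all $\|\xi_i\|$ and $\|u_i\|$ at most $J_1$ from time $t_0$ on. Otherwise, concatenating violating continuations would give cost at least $J_1$.

Choose $\tau=c/J_1$ so that the zero-state response of $(A,B)$ to any input bounded by $2J_1+\delta$ stays within $\varepsilon$ for a time $\tau$. We compare the zero continuation with a second one, and write $\tilde x_i$ for the difference of the states. In the second continuation the leader has an arbitrary admissible disturbance $w$. For $i=1,\dots,\ell$ in turn, we set
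$$\eta_i=\tilde x_{i-1}\quad\text{on }[t_0+(i-1)\tau,\ t_0+i\tau).$$
All other signals are zero.

We claim that $\tilde x_i=0$ up to time $t_0+i\tau$. This is clear for $i=0$. If it holds for $i-1$, the choice of $\tau$ makes $\eta_i$ admissible. This noise cancels the change in the predecessor's state until time $t_0+i\tau$, so the claim for $i$ follows by uniqueness.

Summing the consensus errors along the path in both runs gives $\|\tilde x_0(t_0+\ell\tau)\|\le2\ell J_1$. Maximizing over $w$ gives
$$\int_0^{\ell\tau}\|e^{As}B\|\,ds\le C\ell J_1.$$
Taking norms in the identity $e^{At}=e^{A_ct}-\int_0^te^{As}BEe^{A_c(t-s)}ds$ and integrating, we obtain
$$\int_0^{c\ell/J_1}\|e^{At}\|\,dt\le C\ell J_1.\tag{16}$$

In part 3, $\|e^{At}\|\ge ct^{m-1}$. So $(\ell/J_1)^m\le C\ell J_1$, that is, $J_1\ge c\ell^\rho$. In part 4, (16) gives $e^{c\ell/J_1}\le C\ell J_1$, and hence $J_1\ge c\ell/\log\ell$. ∎

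*Remark 4:* A finite speed of propagation also underlies the bound in [12], where it comes from the sampling period. Here it is forced, in continuous time, by the noise and the size of the inputs.

### B. Neutrally Stable Agents

Choose coordinates in which $A=\operatorname{diag}(A_0,A_s)$, with $A_0$ skew-symmetric and $A_s$ Hurwitz. Let $B_0$, $x_i^0$, $\xi_i^0$ and $\zeta_i^0$ be the parts belonging to $A_0$. The pair $(A_0,B_0)$ is controllable, so
$$W_0=\int_0^1e^{-A_0s}B_0B_0^Te^{A_0s}ds>0.$$
For $t\in[k,k+1)$, $k=0,1,\dots$, apply
$$u_i(t)=-B_0^Te^{A_0(t-k)}W_0^{-1}e^{A_0k}f\big(e^{-A_0k}\zeta_i^0(k)\big).\tag{17}$$
This protocol uses a common clock but no information about the graph.

**Proposition 1.** Let $A$ be neutrally stable. There is a staircase $f$, depending only on $A,B,\varepsilon,\delta$, for which (17) has cost at most $C\log(2H(\mathcal G))$ on every graph satisfying Assumption 1.

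*Proof.* Let $z_i(k)=e^{-A_0k}x_i^0(k)$. Integration of (3) gives
$$z_i(k+1)-z_i(k)=-f\Big(\sum_ja_{ij}\big(z_i(k)-z_j(k)\big)+\eta_i'(k)\Big)+\omega_i'(k).$$
Since $e^{A_0t}$ is orthogonal, there are constants $\varepsilon',\delta'$ with $\|\eta_i'\|\le\varepsilon'$ and $\|\omega_i'\|\le\delta'$. Enlarge $\varepsilon'$ so that $\varepsilon'\ge6\delta'$.

Use the staircase for noise bound $\varepsilon'$, with $\kappa=8\varepsilon'$ and $f_k=12k\delta'$. It is 1-Lipschitz. The proof of Theorem 1, with $r=4$ and the discrete form of Lemma 3, applies to each coordinate of $z$. Thus $\xi_i^0(k)$ and $u_i$ are eventually bounded by $C\log(2H(\mathcal G))$.

Finally, $\dot\xi_i=A\xi_i+B\sum_j\mathcal L_{ij}(u_j+\omega_j)$ and $\|\mathcal L\|\le2$. This gives a bound of the same order for $\xi_i^0$ between samples, and for the Hurwitz part of $\xi_i$. ∎

### C. Exponentially Unstable Agents

Let $Q$ solve (6), and put $G=(B^TQB)^{-1}B^TQ$, so that $GB=I$. Let $f$ be the staircase for noise bound $\varepsilon'=\|G\|\varepsilon$, with $\kappa=8\varepsilon'$ and $f_k=k\,2^{\sqrt k}$. Consider
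$$u_i=-f(G\zeta_i).\tag{18}$$
This protocol is static, and it depends on neither the graph nor $\delta$.

**Proposition 2.** Under Assumptions 1 and 2, with no restriction on the spectrum of $A$, protocol (18) gives
$$\limsup_{t\to\infty}\|\xi_i\|\le C\log^2(2H),\qquad\limsup_{t\to\infty}\|u_i\|\le CH\log^4(2H),$$
where $H=H(\mathcal G)$.

*Proof.* We first study (8) for this $f$, with noise bound $\varepsilon'$ and an arbitrary disturbance bound $\delta'$. Let
$$k_0=\lceil\log_2^2(8\delta'+2)\rceil,\qquad K=\lceil\log_2(2H)\rceil,\qquad\sigma=\kappa.$$
For $l\ge1$, take $\theta_l=(k_0+l-\frac34)\kappa$ and $\Gamma_l=k_04^l$. Then
$$\gamma_K\ge\tfrac34k_04^K\ge\tfrac32k_02^KH\ge H(1+\theta_K/\sigma).$$

We have $\theta_1-\bar\theta_1=\theta_1/(4k_0)\le\kappa/2$. By induction, $\theta_l-\bar\theta_l=(\theta_l-\bar\theta_{l-1})/4\le\kappa/2$ for $l\geq2$. With $k=k_0+l-1$, (13) therefore gives
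$$F^-(\bar\theta_l)\ge f_k-\delta',\qquad\langle F^+\rangle_l\le f_k-\tfrac14\,2^{\sqrt{k_0}}+\delta'.$$
For $l=1$, the second bound uses the relative weight $1/(4k_0)$ of level zero. For $l\ge2$, it uses $f_k-f_{k-1}\ge2^{\sqrt k}$. Since $2^{\sqrt{k_0}}>8\delta'$, condition (a) holds. Lemma 3 gives
$$\|y(t)\|\le(k_0+K+\tfrac14)\kappa+\tfrac43\operatorname{osc}z(0),\tag{19}$$
and the last term can be dropped after a finite time.

Now let $z_i$ be any one coordinate of $Gx_i-\int_0^tGAx_1\,ds$. Then $-(\Delta z)_i$ is that coordinate of $G\xi_i$, and $\dot z_i$ is that coordinate of
$$u_i+\omega_i+GA(x_i-x_1).$$
By (2), $\|x_i-x_1\|\le H\|\xi\|$. So on any interval where $\|\xi\|\le X$, (8) holds with $\delta'=C_1H(X+1)$, for a constant $C_1\ge1$.

The rest of the error is $\xi_i^\perp=(I-BG)\xi_i$. It satisfies $B^TQ\xi_i^\perp=0$ and $\dot\xi_i^\perp=(I-BG)A\xi_i$. By (6),
$$\frac d{dt}\big[(\xi_i^\perp)^TQ\xi_i^\perp\big]=-(\xi_i^\perp)^T\xi_i^\perp+2(\xi_i^\perp)^TQAB\,G\xi_i.$$
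Consequently,
$$\sup_{[0,T]}\|\xi_i\|\le C\Big(\|\xi_i(0)\|+\sup_{[0,T]}\|G\xi_i\|\Big),\qquad\limsup\|\xi_i\|\le C\limsup\|G\xi_i\|.$$

Let $X_T=\sup_{[0,T]}\|\xi\|$. By (19), $X_T\le M_0+C\log^2(2H(X_T+1))$, where $M_0$ does not depend on $T$. Thus $\xi$ and $u$ are bounded, and the solution is global.

Let $X=\limsup\|\xi\|$, and apply (19) from a time after which $\|\xi\|\le X+1$. We obtain $X\le C\log^2(2H(X+2))$, and hence $X\le C\log^2(2H)$.

For this last application, $H\le\delta'\le CH\log^2(2H)$. So $K^2\le k_0\le C\log^2(2H)$, and $\sqrt{k_0+K}\le\sqrt{k_0}+\frac12$. Eventually
$$\|u_i\|\le f_{k_0+K}\le Ck_0\delta'\le CH\log^4(2H).\qquad∎$$

### D. Polynomially Unstable Agents

The protocol in this subsection is linear and of fractional order, hence infinite-dimensional. Fractional powers are a classical way to gain a sector of analyticity [18, Ch. IX].

**Proposition 3.** Let $A$ be polynomially unstable and $0<\beta<\frac14$. For every sufficiently large $H$ there is a linear time-invariant protocol, the same for all agents, whose cost is at most $C_\beta H^{\rho+4\beta}\log H$ on every graph with $H(\mathcal G)\le H$.

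*Proof.* Constants in this proof may depend on $\beta$.

*Reduction to scalar channels.* The state $x_i$ is the sum of $e^{A_ct}x_i(0)$ and the zero-state response to $u_i+\omega_i-Ee^{A_ct}x_i(0)$. Initial states therefore act as decaying additional noises and disturbances. It suffices to bound the $L^1$ norms of the closed-loop impulse responses.

Define
$$\mathcal N=(sI-A_c)^{-1}B,\qquad\mathcal D=I+E\mathcal N,\qquad W=\frac{(B^TB)^{-1}B^T(sI-A_c)}{s+1}.$$
Then
$$(sI-A)^{-1}B=\mathcal N\mathcal D^{-1},\qquad \mathcal D^{-1}=I-E(sI-A)^{-1}B,\qquad W\mathcal N=\frac{I}{s+1}.$$

The proper stable real rational functions form a principal ideal domain, so $\mathcal D$ has a Smith form over this ring [19]. That is, $\mathcal D=V\operatorname{diag}(d_k)U$, where $U$, $V$ and their inverses are proper and stable. The matrix $\mathcal D^{-1}$ is proper, has no poles in the open right half-plane, and has poles of order at most $m$ on the imaginary axis. After absorbing units, each $d_k$ therefore has the form
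$$d(s)=\prod_\lambda\Big(\frac{s-\lambda}{s-\lambda+1}\Big)^{m_\lambda},\qquad1\le m_\lambda\le m,$$
where $\lambda$ runs over a finite conjugation-symmetric subset of the imaginary axis.

We use the protocol
$$u_i=-V\operatorname{diag}(\psi_k)\,UW\zeta_i.$$
Put $\tilde u_i=V^{-1}u_i$, $\tilde\omega_i=V^{-1}\omega_i$, $\tilde\eta_i=UW\eta_i$ and $\tilde\xi_i=UW\xi_i$. Then $\xi_i=(s+1)\mathcal NU^{-1}\tilde\xi_i$. All these filters are proper, stable and independent of the graph. Each channel obeys
$$\tilde\xi=\frac{\mathcal L(\tilde u+\tilde\omega)}{(s+1)d},\qquad\tilde u=-\psi\,(\tilde\xi+\tilde\eta).$$
If $d=1$, take $\psi=0$. Such a channel has bounded gain.

*Choice of the controller.* If $d\ne1$, set
$$\alpha=1-\beta,\qquad\nu=H^{-2/(m+1)},\qquad\mu=H^{1+\beta}\nu^\alpha,\qquad\Lambda=H^2.$$
Take $\psi=(s+1)d/\phi$, where, with principal powers,
$$\phi(s)=\frac{1+s/\Lambda}{\mu}\Big(\sum_\lambda(s-\lambda+\nu)^{-\alpha}\Big)^{-1}\prod_\lambda\Big(\frac{s-\lambda}{s-\lambda+\nu}\Big)^{m_\lambda}.\tag{20}$$
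With $\Sigma=\phi(\phi I+\mathcal L)^{-1}$, the closed loop is
$$\tilde u=-(I-\Sigma)\tilde\omega-\psi\Sigma\tilde\eta,\qquad\tilde\xi=(I-\Sigma)(\psi^{-1}\tilde\omega-\tilde\eta).\tag{21}$$

*Frequency-domain bounds.* Let
$$\mathcal O=\Big\{s:\operatorname{Re}s\ge-c_1\big(\nu+\min_\lambda|\operatorname{Im}(s-\lambda)|\big)\Big\},$$
and write $r=\nu+\min_\lambda|s-\lambda|$ and $\Xi=1+|s|/\Lambda$. For a small $c_1$ independent of $H$, the following hold on $\mathcal O$:
$$|s-\lambda+\nu|\asymp\nu+|s-\lambda|,\qquad|s-\lambda+1|\asymp|s+1|\asymp1+r,\qquad|1+s/\Lambda|\asymp\Xi.$$
Moreover, every term of the sum in (20) has argument at most $\alpha(\frac\pi2+\arctan c_1)\le\frac\pi2-\beta$ in absolute value. The sum lies in the same sector, and its modulus is $\asymp r^{-\alpha}$.

Fix a large constant $M$, and then let $H$ be large. Three regions cover $\mathcal O$.

- If $r\ge M\nu$ and $|s|\le\Lambda/M$, the other factors of (20) change the argument by at most $\beta/2$. So $|\arg\phi|\le\frac\pi2-\frac\beta2$.
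- If $r\le M\nu$, then $|\phi|\le C\nu^\alpha/\mu\le1/(2H)$.
- If $|s|\ge\Lambda/M$, then $|\phi|\ge c\,\Xi^{1+\alpha}\Lambda^\alpha/\mu\ge4\,\Xi^{1+\alpha}$, because $\Lambda^\alpha/\mu\ge H^{1-3\beta}$.

By Lemma 2, $\Sigma$ is bounded and analytic on $\mathcal O$, its singularities at the points $\lambda$ being removable. Since $I-\Sigma=\mathcal L\Sigma/\phi$,
$$\|\Sigma\|\le C,\qquad\|I-\Sigma\|\le C\,\Xi^{-1-\alpha}.$$

The function $\psi$ has no zeros or poles in $\mathcal O$. If $\lambda$ is the zero of $d$ nearest to $s$, then
$$|\psi|\asymp\frac{\mu(1+r)}{r^\alpha\,\Xi}\Big(\frac r{1+r}\Big)^{m_\lambda}.$$
Using $1\le m_\lambda\le m$ and $r\ge\nu$, we obtain
$$|\psi|\le C\mu\Lambda^\beta\,\Xi^{-\alpha}\le CH^{\rho+4\beta}\,\Xi^{-\alpha},\qquad|\psi|^{-1}\le C\mu^{-1}\nu^{\alpha-m}\,\Xi\le CH^\rho\,\Xi.$$

*Impulse responses.* Each transfer matrix $T$ in (21) is thus analytic on $\mathcal O$, with $\|T\|\le CH^{\rho+4\beta}\Xi^{-\alpha}$. By Cauchy's formula, it is the Laplace transform of $\frac1{2\pi\mathrm i}\int_{\partial\mathcal O}T(s)e^{st}ds$. The $L^1$ norm of this kernel is at most
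$$\frac1{2\pi}\int_{\partial\mathcal O}\frac{\|T(s)\|}{|\operatorname{Re}s|}\,|ds|\le CH^{\rho+4\beta}\log\frac\Lambda\nu\le CH^{\rho+4\beta}\log H.$$
The same argument gives $\psi$ a real, causal, integrable kernel. The closed loop is therefore a linear Volterra equation with a unique solution, which is given by (21). ∎

Since $\beta$ is arbitrary, this completes the proof of Theorem 3.

## V. Examples

The figures below follow from the theorems and are not simulations.

Take integrators on $\mathcal P_\ell$ with $\varepsilon=\delta=1$. For $u_i=-\zeta_i$, formula (7) gives cost at least $e^{-1/2}\sqrt\ell$. This exceeds $600$ for $\ell=10^6$ and $19000$ for $\ell=10^9$. Protocol (14) with $\kappa=8$ and $\mu=12$ has cost at most $276$ and $396$, respectively. The same two bounds hold on every graph with $H(\mathcal G)\le\ell$. The constants have not been optimized.

Next take
$$A=\begin{bmatrix}0&1\\a&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
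For harmonic oscillators ($a<0$), Theorem 3 gives $J^*(H)\asymp\log H$. For the double integrators used as the example in [5] ($a=0$), it gives $J^*(H)=H^{1/3+o(1)}$. For linearized inverted pendulums ($a>0$), it gives $J^*(H)=H^{1+o(1)}$.

## VI. Conclusion

For stabilizable linear agents with bounded matched disturbances and noisy relative state measurements, we have determined how the optimal bound on local errors and inputs grows over fixed directed graphs with a spanning tree. The growth is governed by the Jordan structure of $A$. For neutrally stable and exponentially unstable agents, ignorance of the graph costs at most a constant and a polylogarithmic factor, respectively, in this worst-case sense.

Several questions remain open. We do not know whether the exponent $(m-1)/(m+1)$ can be attained without a bound on $H$, or whether oscillators can attain $O(\log H)$ without a common clock. The subpolynomial gaps in parts 3 and 4 of Theorem 3 also remain.
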